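# Inverse Problems in Multiple Loading Buckling: Uniqueness Results and Applications to Partially Bonded Beams

Claude

*Autonomous unpublished manuscript*

Two identical simply supported beams, joined by an adhesive that is linearly elastic for small gaps, are compressed by independent forces. We ask whether the curve of critical load pairs determines the adhesive. For a homogeneous adhesive on a proper subinterval, any arc through the point of equal loads determines the stiffness and the interval up to reflection, among all integrable stiffness distributions. The same holds, from any arc, for partially bonded adhesives without symmetry that are either soft or suitably discontinuous. The proof rests on the irreducibility of the complex spectrum. For fully bonded beams uniqueness fails: certain uniform layers have exactly the same curve as nonuniform ones.

*Keywords:* Double eigenvalue problem; Hemivariational inequality; Buckling; Inverse spectral problem

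## 1. INTRODUCTION AND FORMULATION OF THE PROBLEM

Double eigenvalue problems for hemivariational inequalities go back to Motreanu and Panagiotopoulos [11]. Panagiotopoulos, Bocea and Rădulescu [12] applied them to two beams glued along an interval and compressed by two independent forces, and pointed to the buckling loads of this structure as an open engineering problem. Since there are two forces, the critical loads form a curve. In this article we ask the converse question: *does this curve determine the adhesive?*

The direct problem for a uniform elastic layer can be solved explicitly (see [13]). For longitudinal vibrations of connected beams, the stiffness of the connection is determined by dynamical boundary measurements [2,10], but not by one complete spectrum [8]. Closest in spirit to our question is the recovery of a Schrödinger potential from the ground state energy as a function of the coupling constant, which is proved in [6] for a class of monotone potentials. Here the coupling is fixed and no monotonicity is assumed. We know of no earlier uniqueness result based on the buckling loads of this system.

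We normalize the length of the beams to $\pi$ and their bending stiffness to $1$. Let $V=H^2(0,\pi)\cap H^1_0(0,\pi)$. With deflections $u,v$ and forces $\lambda,\mu$, the model of [12, Section 4] reads:

**(P)** Find $u,v\in V$ and $\lambda,\mu\in\mathbb R$ such that, for all $\varphi,\psi\in V$,
$$\int_0^\pi\big(u''\varphi''+v''\psi''+j^0(x;u-v,\varphi-\psi)\big)dx\ge\int_0^\pi(\lambda u'\varphi'+\mu v'\psi')\,dx .$$

Here $j^0$ is Clarke's directional derivative of the superpotential $j$. We suppose that the adhesive is linearly elastic before its first rupture: $j(x,\xi)=\frac12k(x)\xi^2$ for $|\xi|<\xi_0$, with some $\xi_0>0$. Beyond $\xi_0$ the law may be nonmonotone and multivalued. The stiffness $k$ belongs to
$$\mathcal K=\{k\in L^1(0,\pi):\ k\ge0,\ k\not\equiv0\}.$$
The small solutions of (P) are then exactly the small solutions of
$$u''''+\lambda u''+k(u-v)=0,\qquad v''''+\mu v''-k(u-v)=0,\tag{1}$$
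with $u=u''=v=v''=0$ at $0$ and $\pi$. These boundary conditions are always understood. The associated quadratic form on $V\times V$ is
$$Q_{\lambda,\mu}(u,v)=\int_0^\pi\big(u''^2+v''^2-\lambda u'^2-\mu v'^2+k(u-v)^2\big)dx .$$

*Definition 1* The *spectrum* $\Sigma(k)$ is the set of $(\lambda,\mu)\in\mathbb C^2$ for which (1) has a nontrivial solution. The *buckling curve* $\Gamma(k)$ is the set of $(\lambda,\mu)\in\mathbb R^2$ for which $Q_{\lambda,\mu}$ is nonnegative but not positive definite. We call $k$ *partially bonded* if $\{k=0\}$ has positive measure.

*Remarks*

1. By Rayleigh's principle, $\Gamma(k)\subset\Sigma(k)$, and every line $\lambda-\mu=\mathrm{const}$ meets $\Gamma(k)$ exactly once. The curve always contains $(1,1)$, with $u=v=\sin x$. Thus a test with equal loads says nothing about $k$.

2. The reflection $k^*(x)=k(\pi-x)$ has the same spectrum and the same buckling curve as $k$.

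3. We extend $k$ to an even $2\pi$-periodic function and put $c_a=\frac1\pi\int_0^\pi k\cos ax\,dx$. For nonconstant $k$ let
$$d(k)=\gcd\{a\ge1:\ c_a\ne0\}.$$
The least period of $k$ is $2\pi/d(k)$. So $d(k)=1$ means that $k$ has no symmetry, and $d(k)$ is even exactly when $k=k^*$.

Functions are identified when they agree almost everywhere, and "continuous" means continuous on $[0,\pi]$. Our main result is the following.

**THEOREM 1** *Let $k\in\mathcal K$ be partially bonded, with $d(k)=1$, and let $\tilde k\in\mathcal K$ be arbitrary. Suppose that $\Gamma(k)$ and $\Gamma(\tilde k)$, or more generally $\Sigma(k)$ and $\Sigma(\tilde k)$, have infinitely many common points in a bounded set. Then $\tilde k-k$ or $\tilde k-k^*$ is continuous and has mean zero. Moreover, $\tilde k\in\{k,k^*\}$ in each of the following cases:*

(a) *neither $k+k^*$ nor $k-k^*$ is a nonconstant continuous function;*

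(b) *$\int_0^\pi k\,dx\le\varepsilon_0$, where $\varepsilon_0>0$ is an absolute constant.*

Condition (a) holds whenever $k$ takes finitely many values. All the hypotheses on $k$ in case (a) also hold for an off-centre patch of arbitrary profile: $k\ge\mathrm{const}>0$ on $(l_1,l_2)$ and $k=0$ elsewhere, with $0<l_1<l_2<\pi$ and $l_1+l_2\ne\pi$.

For a homogeneous adhesive, which is the case considered in [12], we can include symmetric bonded zones.

**THEOREM 2** *Let $k=\kappa\mathbf 1_S$, where $\kappa>0$, $S\subset(0,\pi)$ is measurable, $0<|S|<\pi$ and $d(k)\le2$. Every proper subinterval $S$ is admissible. If $\tilde k\in\mathcal K$ and $(1,1)$ is an accumulation point of $\Gamma(k)\cap\Gamma(\tilde k)$, then $\tilde k\in\{k,k^*\}$.*

The unbonded part of the beam is essential.

**THEOREM 3** *For small real $\varepsilon$ there are constants $\kappa_\varepsilon$, with $\kappa_\varepsilon\to18/7$ as $\varepsilon\to0$, and positive continuous functions*
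$$k_\varepsilon(x)=\kappa_\varepsilon-\tfrac{30}{7}\,\varepsilon\big(2\cos x+3\sqrt2\,(1+2\cos2x)\big)+O(\varepsilon^2)$$
*such that $\Gamma(k_\varepsilon)=\Gamma(\kappa_\varepsilon)$.*

Thus, for fully bonded beams, the whole curve need not determine even the mean stiffness. We show in Section 5 that Theorem 2 also fails for every even $d(k)\ge4$. We do not decide the case of odd $d(k)\ge3$, nor whether (a) and (b) can be dropped from Theorem 1.

The method is to continue the given arc through $\mathbb C^2$ up to very large loads, where the Fourier coefficients of $k$ can be read off. This requires an irreducibility theorem for $\Sigma(k)$. The description of a spectral curve by sheets joined by handles is borrowed from the theory of Bloch varieties and Fermi curves [5,9]; see [4] for other irreducibility results. The exclusion of components with finitely many sheets is in the spirit of Hochstadt's theorem on the smoothness of finite-gap potentials [7].

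## 2. A REDUCTION TO TWO MODES

Solving (1) with the boundary conditions at $0$ only, we obtain a $4\times4$ matrix $F(\lambda,\mu)$ with entire entries, which sends $(u',u''',v',v''')(0)$ to $(u,u'',v,v'')(\pi)$. Hence $\Sigma=\Sigma(k)=\{\det F=0\}$. Since $(0,0)\notin\Sigma$, this is an analytic curve. We use the following standard facts (see [3]).

(A1) $\Sigma$ is a locally finite union of irreducible curves, its *components*, each connected and unbounded. A connected complex submanifold of dimension one contained in $\Sigma$ lies in a component. A point near which $\Sigma$ is a manifold belongs to only one component.

(A2) An entire function vanishes on a component either identically or on a discrete set. In particular, if $\Sigma(k)\cap\Sigma(\tilde k)$ accumulates at a point, then some component of $\Sigma(k)$ through that point lies in $\Sigma(\tilde k)$.

(A3) Let $G\subset\mathbb C$ be a domain. A nonempty analytic curve in $G\times\mathbb C$ on which the second coordinate is bounded is the zero set of a monic polynomial in that coordinate, with bounded holomorphic coefficients on $G$.

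Let $e_j=\sqrt{2/\pi}\,\sin jx$, and let $K$ be the matrix with entries
$$k_{ij}=\int_0^\pi ke_ie_j\,dx=c_{i-j}-c_{i+j},\qquad |k_{ij}|\le2c_0 .$$
In terms of the sine coefficients of $u$, $v$ and $\chi=k(u-v)$, the system (1) is equivalent to
$$j^2(j^2-\lambda)u_j=-\chi_j,\qquad j^2(j^2-\mu)v_j=\chi_j,\qquad \chi_i=\sum_jk_{ij}(u_j-v_j),\tag{2}$$
with $(u_j),(v_j)\in\ell^1$. Put $g_j(\lambda)=j^{-2}(j^2-\lambda)^{-1}$. There is an absolute constant $C_0$ such that
$$\sum_{j:\,|j^2-\lambda|\ge1/2}|g_j(\lambda)|\le\frac{C_0}{1+|\lambda|}.\tag{3}$$
Indeed, for these $j$ we have $|g_j|\le2j^{-2}$, while $\lambda g_j=(j^2-\lambda)^{-1}-j^{-2}$ and $|j^2-\lambda|\ge\big(j-\sqrt{(\operatorname{Re}\lambda)_+}\big)^2$.

Fix $A\ge10c_0$. For a large integer $N$ set $R=N^2-N$ and
$$D_j=\{\lambda:\ j^2|\lambda-j^2|\le A\},\qquad \Omega=\{|\lambda|>R\}\setminus\bigcup_{j\ge N}D_j .$$
The discs $D_j$, $j\ge N$, are disjoint and lie in $\{|\lambda|>R\}$, and $\Omega$ is connected. Near $(m^2,n^2)$ we use the coordinates
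$$s=m^2(\lambda-m^2),\qquad t=n^2(\mu-n^2).$$

**LEMMA 1** *For $N$ large enough the following hold.*

(i) *$\Sigma$ does not meet $\Omega\times\Omega$.*

(ii) *For $m\ge N$, the set $\mathcal V_m=\Sigma\cap(D_m\times\Omega)$ is the graph $s=s_m(\mu)$ of a holomorphic function on $\Omega$, with $|s_m|\le4c_0$.*

(iii) *For $(s,t)$ in a fixed bounded set and $m,n$ large, $\Sigma$ is given by*
$$(s-T_{mm})(t-T_{nn})=T_{mn}^2,\tag{4}$$
*where the $T_{ij}$ are holomorphic in $(s,t)$ and $T_{ij}=k_{ij}+O(m^{-2}+n^{-2})$ uniformly.*

*Proof* Let $\Theta$ be the diagonal matrix with entries $g_j(\lambda)+g_j(\mu)$. In case (ii) we omit the term $g_m(\lambda)$, and in case (iii) we omit both $g_m(\lambda)$ and $g_n(\mu)$. Put $\|\Theta\|_1=\sum_j|\Theta_{jj}|$. At a point of $\Omega$, at most one $g_j$ is not covered by (3), and it is bounded by $1/A$. Hence $2c_0\|\Theta\|_1\le1/2$ for large $N$, and in case (iii) $\|\Theta\|_1=O(m^{-2}+n^{-2})$. Therefore
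$$T=K-K\Theta K+K\Theta K\Theta K-\cdots\tag{5}$$
converges entrywise to a symmetric matrix, with $|T_{ij}|\le4c_0$ and $|T_{ij}-k_{ij}|\le8c_0^2\|\Theta\|_1$.

In case (i), (2) gives $\chi=-K\Theta\chi$ in $\ell^\infty$, so $\chi=0$ and $u=v=0$.

In case (ii), eliminating all unknowns but $u_m$ gives $\chi_i=T_{im}u_m$ and $(s-T_{mm})u_m=0$. By Rouché's theorem, $s=T_{mm}$ has exactly one root in $|s|\le A$, and this root is simple.

In case (iii) we get $\chi_i=T_{im}u_m-T_{in}v_n$, together with $su_m=\chi_m$ and $tv_n=-\chi_n$. The vanishing of the determinant of this system is (4). ∎

Let $\mathcal H_m$ be the image of $\mathcal V_m$ under $(\lambda,\mu)\mapsto(\mu,\lambda)$, which is a symmetry of $\Sigma$. We call $\mathcal V_m$ and $\mathcal H_m$ *sheets*. By (A1), each sheet lies in one component and meets no other.

On the circle $|t|=2A$, (4) gives $s_m=k_{mm}+k_{mn}^2/(t-k_{nn})+O(m^{-2}+n^{-2})$. Consequently
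$$I_{mn}:=\frac1{2\pi i}\oint_{|t|=2A}s_m\big(n^2+t/n^2\big)\,dt=k_{mn}^2+O(m^{-2}+n^{-2}).\tag{6}$$

**LEMMA 2** *Let $k$ be nonconstant and $d=d(k)$. There are components $Z_0,\dots,Z_{d-1}$, not necessarily distinct, such that $\mathcal V_m\cup\mathcal H_m\subset Z_r$ for all large $m\equiv r\pmod d$. On any other component, $\min(|\lambda|,|\mu|)$ is bounded.*

*Proof* Let $a\ge0$ with $c_a\ne0$, and put $n=m+a$. As $m\to\infty$, equation (4) tends, uniformly on bounded sets, to
$$(s-c_0)(t-c_0)=c_a^2 .$$
Let $t$ range over a thin complex neighbourhood of the segment $[c_0+c_a^2/(2A),\,2A]$. By Rouché's theorem, for large $m$, (4) has a holomorphic root $s(t)$ uniformly close to $c_0+c_a^2/(t-c_0)$. Its graph lies in one component. At the right end of the segment $|s|<A<|t|$, and at the left end $|t|<A<|s|$. Thus this component contains both $\mathcal V_m$ and $\mathcal H_{m+a}$.

Since $c_0>0$, we may take $a=0$. It follows that $\mathcal V_m$, $\mathcal H_m$ and $\mathcal V_{m+a}$ lie in one component whenever $c_a\ne0$ and $m$ is large. As $d$ is an integer combination of finitely many such $a$, the first assertion follows.

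Now enlarge $N$ so that every sheet lies in some $Z_r$, and let $Z$ be another component. By Lemma 1, the part of $Z$ in $\{|\lambda|>R,\ |\mu|>R\}$ is contained in the disjoint bidiscs $D_m\times D_n$, $m,n\ge N$. Each set $Z\cap(D_m\times D_n)$ is therefore compact and open in $Z$. By (A1) it is empty. ∎

## 3. IRREDUCIBILITY OF THE SPECTRUM

**THEOREM 4** *If $k\in\mathcal K$ is partially bonded, then $\Sigma(k)=Z_0\cup\dots\cup Z_{d-1}$. In particular, $\Sigma(k)$ is irreducible when $d(k)=1$.*

Throughout this section $Z$ denotes a component on which $\min(|\lambda|,|\mu|)\le R$. We have to show that none exists.

We work in the complex space $H^1_0(0,\pi)$, with inner product $(f,g)=\int f'\bar g'$ and norm $\|\cdot\|$. If $(u,v)$ and $(\hat u,\hat v)$ solve (1) at $(\lambda,\mu)$ and $(\hat\lambda,\hat\mu)$, integration by parts gives
$$(\lambda-\overline{\hat\lambda})(u,\hat u)+(\mu-\overline{\hat\mu})(v,\hat v)=0.\tag{7}$$

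**LEMMA 3** *There is a convergent series $\mu(z)=\sum_{j\ge0}b_jz^j$ with real coefficients such that $(1/z,\mu(z))\in Z$ for all small $z\ne0$.*

*Proof* In a nontrivial solution neither $u$ nor $v$ vanishes identically. Indeed, if $u=0$, then $kv=0$ and $v''''+\mu v''=0$. So $v$ is analytic and vanishes on a set of positive measure, whence $v=0$. By (7), at a point of $\Sigma$ the coordinate $\lambda$ is real if and only if $\mu$ is real. In particular, $\Sigma$ contains no line $\lambda=\mathrm{const}$.

If $\lambda$ were bounded on $Z$, then (A3) and Liouville's theorem would make $Z$ such a line. Hence $Z\cap\{|\lambda|>R\}$ is nonempty, and $|\mu|\le R$ on it. By (A3) it is the zero set of a monic polynomial in $\mu$ whose coefficients are holomorphic in $z=1/\lambda$ at $z=0$. Take a Puiseux root. All its determinations are real for real $z$ of either sign. As in Rellich's classical argument, this forces integer exponents and real coefficients. ∎

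Let $L=-d^2/dx^2$ with Dirichlet conditions, and let $Mf=L^{-2}(kf)$. Both $L^{-1}$ and $M$ are compact on $H^1_0$. Writing $u=zU$, the system (1) at $(1/z,\mu(z))$ becomes
$$zU-L^{-1}U+M(zU-v)=0,\qquad Bv=(\mu(z)-b_0)L^{-1}v+zMU,\tag{8}$$
where $B=I-b_0L^{-1}+M$. By a *holomorphic mode* we mean a solution $(U(z),v(z))$ of (8) which is holomorphic in a full neighbourhood of $z=0$, with values in $H^1_0\times H^1_0$.

The next lemma requires no assumption on multiplicities. Its proof adapts the "lurking isometry" device of interpolation theory (see [1]).

**LEMMA 4** *There are finitely many holomorphic modes whose values span the solution space of (8) for every small $z$ with $\operatorname{Im}z>0$.*

*Proof* For solutions $(U,v)$ at $z$ and $(\hat U,\hat v)$ at $\zeta$, both points being in the upper half-plane, (7) reads
$$(U,\hat U)=\frac{\mu(z)-\mu(\bar\zeta)}{z-\bar\zeta}\,(v,\hat v)=\sum_{i,j\ge0}b_{i+j+1}z^i\bar\zeta^j\,(v,\hat v).\tag{9}$$
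For small $\varrho>0$, $|z|<\varrho$ and $f\in H^1_0$, put
$$[f]_z=\big((z/\varrho)^nf\big)_{n\ge0}\in\ell^2(H^1_0).$$
The backward shift $\Lambda$ on $\ell^2(H^1_0)$ has norm one and satisfies $\varrho\Lambda[f]_z=z[f]_z$.

Take finitely many solutions $(U_\nu,v_\nu)$ at points $z_\nu$ with $|z_\nu|<\varrho$ and $\operatorname{Im}z_\nu>0$. Set $\mathbf U=\sum_\nu[U_\nu]_{z_\nu}$ and $\mathbf v=\sum_\nu[v_\nu]_{z_\nu}$. Such pairs $(\mathbf U,\mathbf v)$ form a linear space. By (9),
$$\|\mathbf U\|^2=\sum_{i,j\ge0}b_{i+j+1}\varrho^{i+j}(\Lambda^i\mathbf v,\Lambda^j\mathbf v)\le C\|\mathbf v\|^2,$$
with $C$ independent of small $\varrho$. Letting operators on $H^1_0$ act termwise, we get from (8)
$$B\mathbf v=(\mu(\varrho\Lambda)-b_0)L^{-1}\mathbf v+\varrho\Lambda M\mathbf U,\qquad\text{so that}\qquad \|B\mathbf v\|\le C\varrho\|\mathbf v\| .$$
Let $\Pi$ be the orthogonal projection onto the finite dimensional space $\mathcal N=\ker B$. Since $B$ is Fredholm, $\|\mathbf v\|\le\|\Pi\mathbf v\|+C\|B\mathbf v\|$. Fixing $\varrho$ small, we conclude that
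$$\|\mathbf U\|+\|\mathbf v\|\le C\|\Pi\mathbf v\| .$$

Hence $\Pi\mathbf v\mapsto(\sum U_\nu,\sum v_\nu)$ is a well defined bounded linear map. Extend it to a bounded operator $\Phi$ on $\ell^2(\mathcal N)$, and put $\Phi(z)f=\Phi[f]_z$ for $f\in\mathcal N$. Then $\Phi(z)$ is holomorphic for $|z|<\varrho$. Every solution at a point $z$ of the upper half-disc satisfies $(U,v)=\Phi(z)\Pi v$.

The vectors $f\in\mathcal N$ for which $\Phi(z)f$ solves (8) form the kernel of a linear map on $\mathcal N$ that is holomorphic in $|z|<\varrho$. By Cramer's rule, applied to a minor of maximal generic rank, this kernel is spanned for all small $z\ne0$ by finitely many functions $f_i(z)$ holomorphic at $0$. The modes $\Phi(z)f_i(z)$ have the required property. ∎

*Proof of Theorem 4* Suppose that $Z$ exists, and let $E=\{k=0\}$. We use the fact that if $f\in W^{2,1}$ vanishes a.e. on $E$, then so do $f'$ and $f''$.

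Consider a holomorphic mode, and put $p=-U''$ and $w=zU-v$. The first equation of (1) becomes $p+zp''=kw$. By (8), $v$ is holomorphic near $0$ with values in $W^{4,1}$, and so is $U$ on a punctured neighbourhood of $0$. From now until the end of this proof, subscripts denote Taylor coefficients in $z$. Cauchy's formula on a small circle $|z|=r$ gives $\|p_j\|_{W^{2,1}}+\|w_j\|_\infty\le Cr^{-j}$, and
$$p_0=kw_0,\qquad p_{j+1}+p_j''=kw_{j+1}.\tag{10}$$
By induction, every $p_j$ vanishes a.e. on $E$. By Lemma 4, all solutions of (1) at an uncountable set of points of $Z$ satisfy $u''=0$ a.e. on $E$.

This property of a point of $Z$ means that the rank of $F$ does not increase when we append to $F$ the linear map sending the Cauchy data to $u''|_E$. By (A2), applied to minors, both ranks are constant on $Z$ outside a countable set. So the property holds on $Z$ outside a countable set. The mirror image of $Z$ is a component of the same kind. Applying the same argument to it, we find that all solutions also satisfy $v''=0$ a.e. on $E$, at all but countably many points of $Z$.

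Now take a nonzero holomorphic mode, and divide it by a power of $z$ so that $(U_0,v_0)\ne0$. We have $w_0=-v_0$, hence $U_0''=kv_0$ by (10), and therefore $v_0\ne0$. Letting $z\to0$, we obtain
$$v_0''''+b_0v_0''+kv_0=0,\qquad v_0''=0\ \text{ a.e. on }E .$$

Let $E'\subset[0,\pi]$ be the support of the measure $\mathbf 1_E\,dx$. It is closed and nonempty. At $x_0\in E'$ the continuous functions $p_j,p_j',v_0'',v_0'''$ all vanish. By uniqueness for the Cauchy problem, $v_0(x_0)$ and $v_0'(x_0)$ are not both zero. Hence $|w_0(x)|\ge c|x-x_0|$ near $x_0$, for some $c>0$.

Put $Jf(x)=\int_{x_0}^x(x-y)f(y)\,dy$. By (10), $p_j=J(kw_{j+1})-Jp_{j+1}$. Since $\|J^n\|_{L^\infty\to L^\infty}\le\pi^{2n}/(2n)!$, iteration yields
$$kw_0=\sum_{j\ge1}(-1)^{j-1}J^j(kw_j).$$
Thus, for a.e. $x$ near $x_0$,
$$c|x-x_0|\,k(x)\le C\sum_{j\ge1}\frac{r^{-j}|x-x_0|^{2j-1}}{(2j-1)!}\Big|\int_{x_0}^xk\Big|\le C'|x-x_0|\,\Big|\int_{x_0}^xk\Big| .$$
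By Gronwall's lemma, $k=0$ a.e. near $x_0$. So $E'$ is also open in $[0,\pi]$. It follows that $E'=[0,\pi]$ and $k\equiv0$, a contradiction. ∎

## 4. PROOF OF THEOREM 1

A tilde marks the quantities associated with $\tilde k$. We choose $A$ and $N$ suitable for both $k$ and $\tilde k$.

**LEMMA 5** *Let $k$ be nonconstant, $d=d(k)$, and suppose that $Z_r\subset\Sigma(\tilde k)$. Then $\tilde c_a^2=c_a^2$ for all $a$. If $a\ge0$, $c_a\ne0$ and $\sigma_a=\tilde c_a/c_a\in\{1,-1\}$, then*
$$\tilde c_b=\sigma_ac_b+O(b^{-2})\qquad\text{as }b\to\infty,\quad b\equiv a+2r\pmod{2d}.\tag{11}$$
*Moreover, $\sigma_0=1$.*

*Proof* For large $m\equiv r\pmod d$ we have $\mathcal V_m\subset\Sigma(\tilde k)$, so $s_m=\tilde s_m$ by Lemma 1(ii). Fix $a\ge0$. Taking $n=m+a$ in (6), we obtain
$$(\tilde c_a-\tilde c_{2m+a})^2=(c_a-c_{2m+a})^2+O(m^{-2}).$$
The Riemann–Lebesgue lemma gives $\tilde c_a^2=c_a^2$. If $c_a\ne0$, we factor the difference of squares. The factor $(\tilde c_a-\tilde c_{2m+a})+\sigma_a(c_a-c_{2m+a})$ tends to $2\sigma_ac_a\ne0$, and (11) follows. Finally, $c_0$ and $\tilde c_0$ are both positive. ∎

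Under the hypotheses of Theorem 1, (A2) and Theorem 4 give $\Sigma(k)\subset\Sigma(\tilde k)$. So Lemma 5 applies with $d=1$. There is an odd $a$ with $c_a\ne0$. Reflection multiplies $\tilde c_a$ by $(-1)^a$, so after replacing $\tilde k$ by $\tilde k^*$ if necessary we may assume $\sigma_a=1$. Using (11) for this $a$ and for $0$, we get $\tilde c_b-c_b=O(b^{-2})$ for all $b$. Hence $\tilde k-k$ is continuous, and its mean is $\tilde c_0-c_0=0$.

*Case* (a). Suppose that $\sigma_{a'}=-1$ for some $a'$, necessarily nonzero. Then (11) also gives $\tilde c_b+c_b=O(b^{-2})$ for $b\equiv a'\pmod2$. So $c_b=O(b^{-2})$ for these $b$, and $k+(-1)^{a'}k^*$ is continuous. It is nonconstant because $c_{a'}\ne0$. This contradicts (a), and therefore $\tilde k=k$.

*Case* (b). Let $c$ now be any bounded even complex sequence with small norm $\|c\|=\sup|c_a|$, and put $k_{ij}=c_{i-j}-c_{i+j}$. Take $A=1/4$ and $\Omega=\mathbb C\setminus\bigcup_{j\ge1}D_j$. On $D_m\times\Omega$ we have $\|\Theta\|_1\le4+2C_0$. So the proof of Lemma 1(ii) works for every $m\ge1$, and $s_m$ depends holomorphically on $c$. By (5), uniformly in $m$ and $\mu$,
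$$s_m(\mu)=k_{mm}-\sum_{j\ne m}k_{mj}^2g_j(m^2)-\sum_jk_{mj}^2g_j(\mu)+O(\|c\|^3).$$
Since $g_n(\mu)=-1/t$, it follows that for all $m,n\ge1$
$$s_m(0)=c_0-c_{2m}+\rho_m(c),\qquad I_{mn}=k_{mn}^2+\rho_{mn}(c).\tag{12}$$
The remainders are holomorphic, with $|\rho_m|\le C\|c\|^2$ and $|\rho_{mn}|\le C\|c\|^3$. Here and below $C$ is absolute. By (5), the remainders are invariant under $c_a\mapsto(-1)^ac_a$.

We return to $k$ and $\tilde k$, and put $\delta=c_0=\|c\|=\|\tilde c\|$. Since $\Sigma(k)\subset\Sigma(\tilde k)$, the left-hand sides of (12) are the same for $c$ and $\tilde c$. By Lemma 5 we can write
$$c=f+p+q,\qquad \tilde c=\tilde f+p-q,$$
where $f,\tilde f$ are supported on the even integers and $p,q$ on disjoint sets of odd integers.

Let $\rho$ be one of the remainders, and put $h(\alpha,\beta)=\rho(f+\alpha p+\beta q)$. Then $h(-\alpha,-\beta)=h(\alpha,\beta)$, so
$$h(1,1)-h(1,-1)=\frac12\iint_{[-1,1]^2}\partial_\alpha\partial_\beta h\,d\alpha\,d\beta .$$
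With Cauchy's estimates on the ball of radius $2\delta$, this gives
$$|\rho_m(c)-\rho_m(\tilde c)|\le CX,\qquad |\rho_{mn}(c)-\rho_{mn}(\tilde c)|\le C\delta X,$$
where $X=\delta\|f-\tilde f\|+\|p\|\|q\|$.

As $f_0=\tilde f_0$, the first relation in (12) yields $\|f-\tilde f\|\le CX$. For small $\delta$ we deduce
$$\|f-\tilde f\|\le C\|p\|\|q\|.\tag{13}$$
The second relation in (12) then yields, for $m-n$ odd,
$$4\,|p_{m-n}-p_{m+n}|\,|q_{m-n}-q_{m+n}|\le C\delta\|p\|\|q\|.$$

Suppose that $p$ and $q$ are both nonzero. They tend to zero, so there are positive odd integers $a\ne b$ with $|p_a|=\|p\|$ and $|q_b|=\|q\|$. For $m=(a+b)/2$ and $n=|a-b|/2$, the left-hand side equals $4\|p\|\|q\|$. This is impossible for small $\delta$. Hence $p=0$ or $q=0$, and $f=\tilde f$ by (13). Thus $\tilde k=k^*$ or $\tilde k=k$, and Theorem 1 is proved. ∎

## 5. APPLICATION: THE HOMOGENEOUS ADHESIVE

*Proof of Theorem 2* If $S$ is a proper subinterval, then $S\cup(-S)$ consists of at most two arcs of the circle $\mathbb R/2\pi\mathbb Z$, so $d(k)\le2$. If $d(k)=1$, Theorem 1(a) applies, because a continuous function with finitely many values is constant. So let $d(k)=2$.

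We first show that $(1,1)\notin Z_0$. We have $k_{ij}=0$ for $i-j$ odd. Hence, for even $m$, the solutions on $\mathcal V_m$ contain only even harmonics, and they solve the simply supported problem on $(0,\pi/2)$. By (A2), all of $Z_0$ lies in the spectrum of that problem. Its quadratic form is positive definite for $\lambda,\mu<4$, which proves the claim.

By (A2) and Theorem 4, it follows that $Z_1\subset\Sigma(\tilde k)$. Thus Lemma 5 holds with $b\equiv a+2\pmod 4$ in (11), and $\tilde c_a=0$ for odd $a$. Write $k=k_++k_-$, where
$$k_\pm(x)=\tfrac12\big(k(x)\pm k(x+\pi/2)\big),$$
and decompose $\tilde k$ in the same way. The part $k_+$ carries the frequencies $\equiv0$, and $k_-$ those $\equiv2\pmod4$. Both take finitely many values. Since $k_-$ is nonzero and has mean zero, it is not continuous.

By (11) with $a=0$, the function $\tilde k_--k_-$ is continuous. If $\sigma_a=-1$ for some $a\equiv0\pmod4$, then $\tilde k_-+k_-$ is continuous too, which is impossible. Hence $\tilde k_+=k_+$.

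If $\sigma_a=1$ for all $a\equiv2\pmod4$ with $c_a\ne0$, we are done. Otherwise (11) shows that $\tilde k_++k_+=2k_+$ is continuous, hence constant. Since $0<|S|<\pi$, this forces $k_+=\kappa/2$ and $|k_-|=\kappa/2$. From $\tilde k\ge0$ and $\tilde k_-(x+\pi/2)=-\tilde k_-(x)$ we get $|\tilde k_-|\le\kappa/2$. By Lemma 5 and Parseval's identity, $\tilde k_-$ and $k_-$ have the same $L^2$ norm, so $|\tilde k_-|=\kappa/2$ a.e. Then $\tilde k_--k_-$ is continuous, takes finitely many values and has mean zero. Hence it vanishes, and $\tilde k=k$. ∎

*Remark* Let $d=d(k)\ge4$ be even and $\tilde k=k(\cdot+\pi/d)$, so that $\tilde k\ne k=k^*$. The form $Q_{\lambda,\mu}$ splits along the span of the $e_j$ with $j\in1+d\mathbb Z$, negative $j$ being allowed, and its orthogonal complement. On the complement it is positive definite for $\lambda,\mu<4$. On the span we have $k_{ij}=c_{i-j}$, and the substitution $e_j\mapsto(-1)^{(j-1)/d}e_j$ turns $k$ into $\tilde k$. Hence $\Gamma(k)$ and $\Gamma(\tilde k)$ agree in $\{\lambda,\mu<4\}$.

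Testing with $(e_1,0)$ and $(0,e_1)$ shows that $\lambda,\mu\le1+c_0$ on both curves, so they coincide entirely if $c_0<3$. For example, when $\kappa<6$, gluing on $\{\cos4x<0\}$ and gluing on its complement produce the same buckling curve.

*Proof of Theorem 3* For $\kappa>0$ consider the branch of a hyperbola
$$\mathcal C_\kappa=\{(\lambda,\mu)\in\mathbb R^2:\ (1+\kappa-\lambda)(1+\kappa-\mu)=\kappa^2,\ \ \lambda,\mu<1+\kappa\}.$$
We shall construct $k=\kappa+h$ with $\mathcal C_\kappa\subset\Sigma(k)$, and then show that $\mathcal C_\kappa=\Gamma(k)$. All spaces are now real, and orthogonality refers to $L^2$.

For $\phi\in D(L^3)$, the pair $u=(L-\mu)\phi$, $v=-(L-\lambda)\phi$ solves (1) provided that
$$L(L-\lambda)(L-\mu)\phi+k(2L-\lambda-\mu)\phi=0 .$$
Put $\tau=\lambda+\mu-2$. On $\mathcal C_\kappa$ we have $\lambda\mu=1+(1+\kappa)\tau$, and the equation becomes
$$(L^2-L+2k)(L-1)\phi=\tau\big[(L-1)(L-\kappa)+h\big]\phi .$$
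It is satisfied for every $\tau$ by $\phi=\gamma e_1+\tau\varphi$ if
$$(L-1)(L-\kappa)\varphi+h\varphi=0,\qquad (L^2-L+2\kappa+2h)(L-1)\varphi=\gamma he_1.\tag{14}$$

Let $W$ be the space of $\omega\in D(L^3)$ orthogonal to $e_1,e_2,e_3$. For $\omega\in W$ and $\theta\in\mathbb R$ set
$$\psi=e_2+\theta e_3+\omega,\qquad\varphi=e_1+\varepsilon\psi,\qquad h=\varepsilon\eta,\qquad \eta=-\frac{(L-1)(L-\kappa)\psi/e_1}{1+\varepsilon\psi/e_1}.$$
Division by $e_1$ is bounded from $D(L)$ to $C[0,\pi]$. So $\eta\in C[0,\pi]$ depends analytically on $(\varepsilon,\omega,\kappa,\theta)$ for small $\varepsilon$ and bounded $\psi$.

The first equation of (14) holds by construction. Since $\eta e_1=-(L-1)(L-\kappa)\psi-\varepsilon\eta\psi$, the second follows from
$$(L-1)P(L)\psi+\varepsilon\,\eta\,(2L-2+\gamma)\psi=0,\qquad P(y)=y^2-y+2\kappa+\gamma(y-\kappa).$$
The first term is orthogonal to $e_1$. With $\Pi_1$ the projection onto $e_1^\perp$, it is therefore enough to solve
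$$(L-1)P(L)\psi+\varepsilon\,\Pi_1\big[\eta\,(2L-2+\gamma)\psi\big]=0,\tag{15}$$
$$\int_0^\pi\eta e_1\,(2L-2+\gamma)\psi\,dx=0.\tag{16}$$

Take $\varepsilon=0$, $\omega=0$, $\kappa=18/7$ and $\gamma=-12$. Then $P(y)=(y-4)(y-9)$, so (15) holds for every $\theta$. The left-hand side of (16) equals
$$-\Big(3\cdot\tfrac{10}7\cdot(-6)+\theta^2\cdot8\cdot\tfrac{45}7\cdot4\Big)=\tfrac{180}7\,(1-8\theta^2),$$
which has a simple zero at $\theta=1/\sqrt8$. At this point the partial derivatives of (15) are as follows.

- In $\omega$, the derivative is $(L-1)(L-4)(L-9)$. This is an isomorphism of $W$ onto $\{e_1,e_2,e_3\}^\perp$.
- In $(\kappa,\gamma)$, it is $3\dot P(4)e_2+8\theta\dot P(9)e_3$, where $\dot P(y)=14\dot\kappa+(y-18/7)\dot\gamma$. This is an isomorphism of $\mathbb R^2$ onto $\operatorname{span}\{e_2,e_3\}$.
- In $\theta$, it is zero.

Hence the derivative of (15), (16) with respect to $(\omega,\kappa,\gamma,\theta)$ is block triangular and invertible. The implicit function theorem gives a solution depending analytically on small $\varepsilon$. At $\varepsilon=0$,
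$$\eta=-\frac{\frac{30}7\sin2x+\frac{360}7\theta\sin3x}{\sin x}=-\frac{30}7\big(2\cos x+3\sqrt2\,(1+2\cos2x)\big).$$
So $k_\varepsilon=\kappa_\varepsilon+\varepsilon\eta$ has the stated expansion, and it is positive for small $\varepsilon$.

For $\varepsilon\ne0$ we have $\phi\ne0$, because its first two coefficients are $\gamma+\tau$ and $\varepsilon\tau$. Since $u+v=(\lambda-\mu)\phi$, the solution is nontrivial when $\lambda\ne\mu$. The only remaining point of $\mathcal C_\kappa$ is $(1,1)$. Thus $\mathcal C_\kappa\subset\Sigma(k_\varepsilon)$ for $\kappa=\kappa_\varepsilon$.

Finally, take $\varepsilon$ so small that $1\le\kappa\le11/4$ and $\|h\|_\infty<1/2$, and let $(\lambda,\mu)\in\mathcal C_\kappa$. For the constant stiffness $\kappa$, the form $Q_{\lambda,\mu}$ is a sum of binary forms in $(u_j,v_j)$. For $j\ge2$ these are at least $4(3-\kappa)(u_j^2+v_j^2)$. For $j=1$ the determinant is zero and the trace is at least $2\kappa$. So $\mathcal C_\kappa\subset\Gamma(\kappa)$, and the form is at least $\int(u^2+v^2)$ on a subspace of codimension one.

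Adding $\int h(u-v)^2$ leaves the form positive definite on this subspace. The form for $k_\varepsilon$ also has a nonzero vector in its kernel, and this vector spans a complement of the subspace. Hence the form is nonnegative, and $\mathcal C_\kappa\subset\Gamma(k_\varepsilon)$. Every line $\lambda-\mu=\mathrm{const}$ meets each of the three curves exactly once. Therefore $\Gamma(k_\varepsilon)=\mathcal C_\kappa=\Gamma(\kappa_\varepsilon)$. ∎

## References

[1] J. Agler and J.E. McCarthy (2002). *Pick Interpolation and Hilbert Function Spaces*. Amer. Math. Soc., Providence.

[2] M.I. Belishev and S.A. Ivanov (2006). Determination of the parameters of the system of connected beams from dynamical boundary measurements. *J. Math. Sci.*, **138**, 5491–5502.

[3] E.M. Chirka (1989). *Complex Analytic Sets*. Kluwer, Dordrecht.

[4] A. Eremenko and A. Gabrielov (2009). Irreducibility of some spectral determinants. arXiv:0904.1714.

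[5] J. Feldman, H. Knörrer and E. Trubowitz (2003). *Riemann Surfaces of Infinite Genus*. Amer. Math. Soc., Providence.

[6] R.L. Hall and W. Lucha (2011). Geometric spectral inversion for singular potentials. arXiv:1111.1159.

[7] H. Hochstadt (1965). On the determination of a Hill's equation from its spectrum. *Arch. Rat. Mech. Analysis*, **19**, 353–362.

[8] A. Kawano and A. Morassi (2023). On isospectral composite beams. *Appl. Sci.*, **13**, 7606.

[9] H. Knörrer and E. Trubowitz (1990). A directional compactification of the complex Bloch variety. *Comment. Math. Helv.*, **65**, 114–149.

[10] A. Morassi, G. Nakamura and M. Sini (2005). An inverse dynamical problem for connected beams. *European J. Appl. Math.*, **16**, 83–109.

[11] D. Motreanu and P.D. Panagiotopoulos (1997). Double eigenvalue problems for hemivariational inequalities. *Arch. Rat. Mech. Analysis*, **140**, 225–251.

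[12] P.D. Panagiotopoulos, M. Bocea and V. Rădulescu (2003). Inequality problems with nonlocally Lipschitz energy functional: existence results and applications to nonsmooth mechanics. *Applicable Analysis*, **82**, 561–574.

[13] Y.Q. Zhang, Y. Lu, S.L. Wang and X. Liu (2008). Vibration and buckling of a double-beam system under compressive axial loading. *J. Sound Vib.*, **318**, 341–352.
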